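# NET-FLEET Revisited: A Short Proof of Linear Speedup and a Corrected Step-Size Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

NET-FLEET is a decentralized federated learning algorithm that combines gradient tracking with local updates. Zhang et al. stated a nonconvex convergence bound for it that implies linear speedup under arbitrary data heterogeneity. We give a short, self-contained proof of this bound, with the same potential function and smaller noise constants. The proof bounds the movement of the models by the trackers alone, so the usual coupled error recursions reduce to one scalar inequality.

We also show that the theorem is false exactly as printed: a four-worker quadratic instance meets all its hypotheses and diverges. Our proof therefore adds one step-size condition, which cannot be relaxed by a factor of four. This condition already follows from the printed ones if the consensus matrix has no eigenvalue below $-26/27$, or if there are at most $26$ local updates. The linear speedup holds on every network.

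## 1 Introduction

In decentralized federated learning (FL), $m$ workers with private data communicate over a graph to solve

$$
\min_{\mathbf x\in\mathbb R^p} f(\mathbf x)\triangleq\frac1m\sum_{i=1}^m f_i(\mathbf x). \tag{1}
$$

The NET-FLEET algorithm of Zhang, Fang, Liu, Yang, Liu and Zhu [1] makes $K$ updates in each of $S$ communication rounds. Their main theorem yields the rate $O(1/\sqrt{mSK})$ with no bound on how much the $f_i$ differ. Two features make its proof hard to follow.

**(C1) Coupled Errors:** The consensus error is bounded by the tracking error, and the tracking error by the consensus error. Both are needed inside each round and at its endpoints, and all these bounds must be balanced together.

**(C2) Interacting Step-Size Conditions:** The balance requires three coefficients to be nonnegative, and eight restrictions are placed on the step-size. One of the coefficients can be negative even when all eight hold.

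This leads to a question: *can the bound be proved without solving a coupled system, and is its step-size range correct?* Our answers are as follows.

- **A short proof.** We bound the distance traveled by the models directly by the trackers. The tracking error is then at most half of itself plus controlled terms, and the consensus error never feeds back. Apart from the standard descent inequality, the only tool is a summation lemma for real numbers.
- **The original bound.** We recover the inequality of [1], including its consensus term, terminal potential and constants. Our version needs three step-size restrictions in place of eight.
- **A necessary correction.** One of our three restrictions does not always follow from the printed ones. We show by example that the printed theorem fails without it.

Section 2 reviews earlier work, and Section 3 recalls the algorithm. Section 4 states the results and lemmas. Section 5 presents the divergent instance, and Section 6 concludes. Appendix A contains all proofs.

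## 2 Related Work

**1) Gradient Tracking with Local Updates:** The closest work is [1]. Nguyen et al. [2] analyze a deterministic variant through a joint vector of consensus and tracking errors. Liu et al. [3] prove linear speedup for "Periodical GT", which mixes after the descent step, with step-sizes of order $(1-\lambda)^2/(LK)$. Here $1-\lambda$ is the spectral gap and $L$ is the smoothness constant. Related stochastic methods appear in [4, 5]. The nonconvex proof in [5] bounds the accumulated consensus and tracking errors in separate lemmas and then combines them. Wu and Wang [6] show that tracking with fixed local updates can diverge at step-sizes above $8/(LK)$. Our instance diverges at $(1-\lambda)^2/(LK)$.

**2) Time-Varying Networks:** A local update can be viewed as a step whose mixing matrix is the identity. Alghunaim [7] treats convex objectives by constructing a time-varying norm for the joint error. Song, Huang and Pu [8] treat nonconvex objectives through coupled window estimates and a three-term Lyapunov function. These results allow more general networks than ours. We use the fixed symmetric matrix and common starting point of [1] to remove the coupling.

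**3) Techniques Used Here:** The descent inequality is standard [9]. The identities (3) below and the convexity step in Lemma 2 also occur in [1]. Summing errors over time and closing a loop of gain less than one is an established method for gradient tracking [10, 11, 12].

Koloskova, Lin and Stich [13] separate the effect of the most negative eigenvalue from that of the spectral gap. Alghunaim, Cai and Sayed [14] use the same parameter $\nu$ and eigenvalue ratio $(1-w)/(1-|w|)$ as we do, for strongly convex problems without local updates. They also show, on a quadratic example, that an eigenvalue near $-1$ amplifies noise.

What we add is the use of the displacement bound (13) to decouple the local-update analysis, together with the correction to [1]. No result from these papers is assumed in our proofs.

## 3 Problem Statement and Algorithm

### 3.1 Decentralized Federated Learning

There are $m\ge2$ workers. Worker $i$ can sample gradients of $f_i(\mathbf x)=\mathbb E_{\zeta\sim\mathcal D_i}f_i(\mathbf x;\zeta)$. Communication uses a symmetric doubly stochastic matrix $\mathbf W$ supported on the graph, with eigenvalues $-1<\lambda_m\le\dots\le\lambda_2<\lambda_1=1$. Put

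$$
\lambda=\max\{|\lambda_2|,|\lambda_m|\},\qquad \delta=1-\lambda,\qquad \nu=\min\{1,1+\lambda_m\},\qquad a=1+\lambda(K-1).
$$

Then $\delta\le\nu\le1$ and $\lambda K\le a\le K$.

We stack the workers' vectors as the rows of an $m\times p$ matrix, and a bar denotes the average row. The projection $\mathbf Q=\mathbf I-\frac1m\mathbf 1\mathbf 1^\top$ subtracts this average. In the Frobenius norm, $\|\mathbf Q\mathbf W\mathbf v\|\le\lambda\|\mathbf Q\mathbf v\|$. For a random vector or matrix we use the norm

$$
|\mathbf v|\triangleq\big(\mathbb E\|\mathbf v\|^2\big)^{1/2}.
$$

Unless stated otherwise, sums run over $0\le s<S$ and $0\le k<K$.

### 3.2 The NET-FLEET Algorithm

Let $\mathbf g_{s,k}$ have rows $\nabla f_i(\mathbf x^{(i)}_{s,k};\zeta^{(i)}_{s,k})$. Every row of $\mathbf x_{0,0}$ equals a given point $\mathbf x^0$, and $\mathbf y_{0,0}=\mathbf g_{0,0}$. In round $s$, for $k=0,\dots,K-1$, the models $\mathbf x$ and trackers $\mathbf y$ are updated by

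$$
\mathbf x_{s,k+1}=\mathbf W_k\mathbf x_{s,k}-\eta\mathbf y_{s,k},\qquad
\mathbf y_{s,k+1}=\mathbf W_k\mathbf y_{s,k}+\mathbf g_{s,k+1}-\mathbf g_{s,k}, \tag{2}
$$

where $\mathbf W_0=\mathbf W$ and $\mathbf W_k=\mathbf I$ for $k\ge1$. The index $(s+1,0)$ is identified with $(s,K)$.

With $\mathbf z_{s,k}=\eta\sum_{t=0}^{k-1}\mathbf y_{s,t}$, it follows that for $1\le k\le K$,

$$
\mathbf x_{s,k}=\mathbf W\mathbf x_{s,0}-\mathbf z_{s,k},\qquad
\mathbf y_{s,k}=\mathbf W\mathbf y_{s,0}+\mathbf g_{s,k}-\mathbf g_{s,0}. \tag{3}
$$

Averaging (2) over the workers gives $\bar{\mathbf y}_{s,k}=\bar{\mathbf g}_{s,k}$ and $\bar{\mathbf x}_{s,k+1}=\bar{\mathbf x}_{s,k}-\eta\bar{\mathbf g}_{s,k}$.

## 4 Theoretical Performance Analysis

We work under the assumptions of [1].

**Assumption 1.**

1. The function $f$ has a finite minimum $f^*$.
2. Each $\nabla f_i$ is $L$-Lipschitz.
3. Each stochastic gradient is unbiased and has variance at most $\sigma^2$.

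As is implicit in [1], samples are drawn independently across workers and steps. By induction, all iterates have finite second moments. The potential function and convergence metric of [1] are

$$
\mathfrak P_{s,k}=f(\bar{\mathbf x}_{s,k})+\frac{\|\mathbf Q\mathbf x_{s,k}\|^2+C_1\eta^2\|\mathbf Q\mathbf y_{s,k}\|^2}{m^2K},\qquad C_1=\frac{6aK}{\delta^2},
$$

$$
\mathcal E_S=\frac1{SK}\sum_{s,k}\Big(|\nabla f(\bar{\mathbf x}_{s,k})|^2+\frac{L^2}{m}|\mathbf Q\mathbf x_{s,k}|^2\Big).
$$

Theorem 1 of [1] asserts that the condition

$$
\eta\le\min\Big\{\frac1{3L},\ \frac1{mL^2K^2},\ \frac{\delta}{\sqrt{12aKL^2}},\ \sqrt{\frac{\delta}{24L^2K^2}},\ \frac{\delta^3mK}{144},\ \sqrt{\frac{m\delta^2}{144LK^2}},\ \frac{\delta}{3amKL^2},\ \frac{\delta^2am}{144K}\Big\} \tag{4}
$$

implies

$$
\mathcal E_S\le\frac{2\mathbb E[\mathfrak P_{0,0}-\mathfrak P_{S,0}]}{SK\eta}+\frac{3L\sigma^2\eta}{m}+\frac{72\sigma^2\eta}{\delta^2m}+\frac{72a\sigma^2\eta}{\delta^3Km}. \tag{5}
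$$

We prove the following form of this result.

**Theorem 1 (Convergence of NET-FLEET).** *Let Assumption 1 hold, and let*

$$
0<\eta\le\min\Big\{\frac{\delta\nu}{4LK},\ \frac{2\delta}{mL^2K^2},\ \frac{\delta m}{8}\Big\}. \tag{6}
$$

*Then for every $S\ge1$,*

$$
\mathcal E_S\le\frac{2\mathbb E[\mathfrak P_{0,0}-\mathfrak P_{S,0}]}{SK\eta}+\frac{L\sigma^2\eta}{m}+\frac{42\sigma^2\eta}{\delta^3m}. \tag{7}
$$

Since $\delta K+a\ge K$, the last two terms of (5) sum to at least $72\sigma^2\eta/(\delta^3m)$. Thus (7) implies (5). The next statement compares the hypotheses.

**Corollary 2 (The Printed Theorem).** *Under Assumption 1 and (4), the bound (5) holds provided that*

$$
4\eta LK\le\delta\nu. \tag{8}
$$

*Moreover, (8) follows from (4) in each of these cases:*

$$
\text{(i) }\lambda_m\ge-\tfrac{26}{27};\qquad\text{(ii) }K\le26;\qquad\text{(iii) }144\,aK\eta^2L^2\le\delta^4.
$$

Three comments explain the scope of this corollary. First, case (i) places no restriction on $K$ or on the spectral gap. It includes every positive semidefinite $\mathbf W$, and in particular the matrices in the experiments of [1].

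Second, the proof in [1, Appendix A.3] needs a coefficient $C_{\mathbf x}$ to be nonnegative. By its definition, $C_{\mathbf x}\le\delta-144aK\eta^2L^2/\delta^3$. Case (iii) therefore covers every parameter choice for which that step of the original proof is valid.

Third, (8) cannot be deleted, as Section 5 shows. The correction does not affect the linear speedup.

**Corollary 3 (Linear Speedup).** *Let Assumption 1 hold, let $1\le K\le S^{1/3}/m$, and take $\eta=c\sqrt{m/(SK)}$ with $0<c\le\min\{\delta\nu/(4L),\,2\delta/L^2,\,\delta/8\}$. Then*

$$
\mathcal E_S\le\frac1{\sqrt{mSK}}\Big(\frac2c\,\mathbb E[\mathfrak P_{0,0}-\mathfrak P_{S,0}]+c\Big(L+\frac{42}{\delta^3}\Big)\sigma^2\Big),
$$

*where $\mathbb E[\mathfrak P_{0,0}-\mathfrak P_{S,0}]\le f(\mathbf x^0)-f^*+6c^2|\mathbf Q\mathbf g_{0,0}|^2/(\delta^2m^4)$.*

### 4.1 Proof Outline of Theorem 1

We work with three totals over the whole run:

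$$
X=\sum_{s,k}|\mathbf Q\mathbf x_{s,k}|^2,\qquad Y=\sum_{s,k}|\mathbf Q\mathbf y_{s,k}|^2,\qquad G=\sum_{s,k}|\bar{\mathbf g}_{s,k}|^2.
$$

The first lemma is the usual descent inequality, with a spare multiple of $G$ on the left.

**Lemma 1.** *Under Assumption 1, for $0\le\theta\le1-L\eta$,*

$$
\sum_{s,k}|\nabla f(\bar{\mathbf x}_{s,k})|^2+\theta G\le\frac2\eta\mathbb E[f(\mathbf x^0)-f(\bar{\mathbf x}_{S,0})]+\frac{L^2}mX+(L\eta+\theta)\frac{SK\sigma^2}m. \tag{9}
$$

Both identities in (3) consist of one mixing step and a perturbation. One scalar lemma handles both.

**Lemma 2.** *Let $0\le r<1$. Suppose that nonnegative numbers satisfy $b_{s+1,0}=b_{s,K}$ and $b_{s,k}\le rb_{s,0}+c_s$ for $0\le s<S$ and $1\le k\le K$. Put $D=b_{0,0}^2-b_{S,0}^2$ and $C=\sum_sc_s^2$. Then*

$$
\sum_sb_{s,0}^2\le\frac{D}{1-r}+\frac{C}{(1-r)^2}, \tag{10}
$$

$$
\sum_{s,k}b_{s,k}^2\le\frac{(1+r(K-1))D}{1-r}+\frac{KC}{(1-r)^2}. \tag{11}
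$$

*For (10), the hypothesis is needed only at $k=K$.*

The trackers are perturbed by changes in the gradients. Apart from noise, these depend only on how far the models move. We therefore estimate the displacement $d_s=\max_{1\le k\le K}|\mathbf x_{s,k}-\mathbf x_{s,0}|$ directly.

**Lemma 3.** *Under Assumption 1, for every $\eta>0$,*

$$
X\le\frac{\eta^2K^2}{\delta^2}Y,\qquad|\mathbf Q\mathbf x_{S,0}|^2\le\frac{\eta^2K}{\delta}Y, \tag{12}
$$

$$
\sum_sd_s^2\le\frac{4\eta^2K}{\nu^2}(Y+mG). \tag{13}
$$

*If (8) holds, then also*

$$
Y\le\frac{2a}{\delta}\big(|\mathbf Q\mathbf y_{0,0}|^2-|\mathbf Q\mathbf y_{S,0}|^2\big)+\frac{6mSK\sigma^2}{\delta^2}+mG. \tag{14}
$$

No consensus error appears in (13) or (14). Theorem 1 follows by substituting (14) into (12) and adding (9).

## 5 A Divergent Instance

Fix an integer $K\ge600$, and set

$$
m=4,\qquad p=1,\qquad\delta=1/K,\qquad\lambda=1-\delta,\qquad L=50\delta,\qquad\eta=\delta^2/50.
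$$

**1) Objectives:** Start at $x^0=0$ and use the exact gradients of

$$
f_1(x)=x-\tfrac L2x^2,\qquad f_2(x)=-x-\tfrac L2x^2,\qquad f_3(x)=f_4(x)=\tfrac L2x^2.
$$

Since $f\equiv0$, Assumption 1 holds with any $\sigma>0$.

**2) Network:** On the complete graph, take

$$
\mathbf W=\begin{pmatrix}0&\lambda&\delta/2&\delta/2\\ \lambda&0&\delta/2&\delta/2\\ \delta/2&\delta/2&0&\lambda\\ \delta/2&\delta/2&\lambda&0\end{pmatrix}.
$$

Its eigenvalues are $1,\ \lambda-\delta,\ -\lambda,\ -\lambda$. Hence $\lambda$ and $\delta$ have the meanings given in Section 3, and $\nu=\delta$.

**Proposition 4.** *This instance satisfies (4), but $\mathcal E_S\to\infty$ as $S\to\infty$. In particular, (5) fails for all large $S$.*

Here $\eta LK=\delta\nu$, so Corollary 2 becomes false if the factor $4$ is removed from (8). This happens for arbitrarily small $\delta$. We do not claim that every parameter choice violating (8) admits a counterexample.

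## 6 Conclusion

Bounding the models' displacement by the trackers reduces the analysis of NET-FLEET to a descent inequality and a scalar summation lemma. This proves the theorem of [1] exactly as printed whenever $\lambda_m\ge-26/27$ or $K\le26$. Outside these cases the printed statement can fail, and the single condition $4\eta LK\le\delta\nu$ repairs it. The $O(1/\sqrt{mSK})$ rate with up to $S^{1/3}/m$ local updates holds for every admissible consensus matrix.

## A Proof of Main Results

Sections A.1–A.4 form the complete proof of Theorem 1.

### A.1 Proof of Lemma 1

Fix $(s,k)$ and omit it from the notation. Let $\mathbf h=\frac1m\sum_i\nabla f_i(\mathbf x^{(i)})$, which is the conditional mean of $\bar{\mathbf g}$ given the past. By smoothness,

$$
\mathbb Ef(\bar{\mathbf x}-\eta\bar{\mathbf g})\le\mathbb Ef(\bar{\mathbf x})-\eta\,\mathbb E\langle\nabla f(\bar{\mathbf x}),\mathbf h\rangle+\tfrac{L\eta^2}2|\bar{\mathbf g}|^2.
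$$

Use $2\langle\mathbf u,\mathbf h\rangle=\|\mathbf u\|^2+\|\mathbf h\|^2-\|\mathbf u-\mathbf h\|^2$ and $\|\nabla f(\bar{\mathbf x})-\mathbf h\|^2\le\frac{L^2}m\|\mathbf Q\mathbf x\|^2$ to obtain

$$
|\nabla f(\bar{\mathbf x})|^2+|\mathbf h|^2\le\tfrac2\eta\mathbb E[f(\bar{\mathbf x})-f(\bar{\mathbf x}-\eta\bar{\mathbf g})]+\tfrac{L^2}m|\mathbf Q\mathbf x|^2+L\eta|\bar{\mathbf g}|^2.
$$

Independence gives $|\bar{\mathbf g}|^2\le|\mathbf h|^2+\sigma^2/m$. Since $L\eta+\theta\le1$,

$$
(L\eta+\theta)|\bar{\mathbf g}|^2\le|\mathbf h|^2+(L\eta+\theta)\sigma^2/m.
$$

Add the last two displays and sum over $(s,k)$. ∎

### A.2 Proof of Lemma 2

By convexity of the square, $b_{s,k}^2\le rb_{s,0}^2+c_s^2/(1-r)$. Let $B=\sum_sb_{s,0}^2$. Summing over $s$ at $k=K$ gives $B-D\le rB+C/(1-r)$, which is (10). Summing over $s$ and $1\le k<K$, and adding the terms with $k=0$, gives

$$
\sum_{s,k}b_{s,k}^2\le(1+r(K-1))B+\frac{(K-1)C}{1-r}.
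$$

Substituting (10) proves (11), because $1+r(K-1)+(1-r)(K-1)=K$. ∎

### A.3 Proof of Lemma 3

*Consensus.* By (3) and Cauchy–Schwarz, Lemma 2 applies to $b_{s,k}=|\mathbf Q\mathbf x_{s,k}|$ with $r=\lambda$ and $c_s^2=\eta^2K\sum_k|\mathbf Q\mathbf y_{s,k}|^2$. Here $C=\eta^2KY$ and $D=-|\mathbf Q\mathbf x_{S,0}|^2\le0$. So (11) gives the first bound in (12). The second follows because the right side of (10) must be nonnegative.

*Displacement.* Let $\Pi_w$ be the orthogonal projection onto the eigenspace of $\mathbf W$ for an eigenvalue $w\ne1$. Then $\Pi_w\mathbf x_{0,0}=0$ and

$$
|\Pi_w\mathbf x_{s+1,0}|\le|w|\,|\Pi_w\mathbf x_{s,0}|+|\Pi_w\mathbf z_{s,K}|.
$$

Apply (10) with $r=|w|$, multiply by $(1-w)^2$, and sum over $w$:

$$
\sum_s|(\mathbf I-\mathbf W)\mathbf x_{s,0}|^2\le\sum_{w\ne1}\Big(\frac{1-w}{1-|w|}\Big)^2\sum_s|\Pi_w\mathbf z_{s,K}|^2\le\Big(\frac2\nu-1\Big)^2\sum_s|\mathbf z_{s,K}|^2.
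$$

The last step holds because the ratio equals $1$ for $w\ge0$ and $\frac2{1+w}-1$ for $w<0$.

By (3), $d_s\le|(\mathbf I-\mathbf W)\mathbf x_{s,0}|+\max_{1\le k\le K}|\mathbf z_{s,k}|$. The triangle inequality in $\mathbb R^S$ and Cauchy–Schwarz now give

$$
\sum_sd_s^2\le\frac4{\nu^2}\sum_s\max_{1\le k\le K}|\mathbf z_{s,k}|^2\le\frac{4\eta^2K}{\nu^2}\sum_{s,k}|\mathbf y_{s,k}|^2.
$$

This is (13), since $|\mathbf y_{s,k}|^2=|\mathbf Q\mathbf y_{s,k}|^2+m|\bar{\mathbf g}_{s,k}|^2$.

*Tracking.* For $k\ge1$, split $\mathbf g_{s,k}-\mathbf g_{s,0}$ into the new noise, the difference of the true gradients, and the old noise. The new noise has conditional mean zero, so it is orthogonal to the other two parts. Hence

$$
|\mathbf g_{s,k}-\mathbf g_{s,0}|^2\le m\sigma^2+(Ld_s+\sqrt m\,\sigma)^2\le3m\sigma^2+2L^2d_s^2.
$$

By (3), we may apply (11) to $b_{s,k}=|\mathbf Q\mathbf y_{s,k}|$ with $r=\lambda$ and $c_s^2=3m\sigma^2+2L^2d_s^2$. Together with (13), this gives

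$$
Y\le\frac a\delta\big(|\mathbf Q\mathbf y_{0,0}|^2-|\mathbf Q\mathbf y_{S,0}|^2\big)+\frac{3mSK\sigma^2}{\delta^2}+8\Big(\frac{\eta LK}{\delta\nu}\Big)^2(Y+mG).
$$

Under (8), the coefficient of $Y+mG$ is at most $\frac12$. Rearranging proves (14). ∎

### A.4 Proof of Theorem 1

Take $\theta=6\eta/(\delta m)$. By (6), $L\eta\le\frac14$ and $\theta\le\frac34$, so Lemma 1 applies. Using (12), then $\eta L^2K^2\le2\delta/m$, and then (14), we get

$$
\begin{aligned}
\frac{2L^2}mX+\frac{2|\mathbf Q\mathbf x_{S,0}|^2}{\eta m^2K}
&\le\Big(\frac{2\eta^2L^2K^2}{\delta^2m}+\frac{2\eta}{\delta m^2}\Big)Y\le\frac\theta mY\\
&\le\frac2\eta\cdot\frac{C_1\eta^2}{m^2K}\big(|\mathbf Q\mathbf y_{0,0}|^2-|\mathbf Q\mathbf y_{S,0}|^2\big)+\frac{36\eta SK\sigma^2}{\delta^3m}+\theta G.
\end{aligned}
$$

Add this to (9), and cancel $\theta G+\frac{L^2}mX$ from both sides. Since $\mathbf Q\mathbf x_{0,0}=0$, the endpoint terms are exactly those of the potential. Therefore

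$$
SK\,\mathcal E_S\le\frac2\eta\mathbb E[\mathfrak P_{0,0}-\mathfrak P_{S,0}]+\Big(L+\frac6{\delta m}+\frac{36}{\delta^3}\Big)\frac{\eta SK\sigma^2}m.
$$

Divide by $SK$ and use $6/(\delta m)\le6/\delta^3$. ∎

### A.5 Proof of Corollary 2

The eighth entry of (4) gives $\eta\le\delta m/8$. The second and seventh entries, with $\lambda K\le a$, give

$$
\eta mL^2K^2=\delta\cdot\eta mL^2K^2+\lambda K\cdot\eta mL^2K\le\delta+\delta/3\le2\delta.
$$

So (4) and (8) imply (6), and hence (5).

It remains to derive (8) in the three cases. Multiplying the seventh and eighth entries of (4) gives $(4\eta LK)^2\le\delta^3/27$. In case (i) we have $\nu\ge1/27$ and $\nu\ge\delta$, so this is at most $\delta^2\nu^2$.

If (i) fails, then $\lambda>26/27$. Thus $K\le27a/26$ and

$$
(4\eta LK)^2\le\tfrac{432}{26}\,aK\eta^2L^2.
$$

In case (iii), the right side is at most $\delta^4$. The same holds in case (ii), because the fifth and seventh entries of (4) multiply to give $432a\eta^2L^2\le\delta^4$. Finally, $\delta^4\le\delta^2\nu^2$. ∎

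### A.6 Proof of Corollary 3

Since $S\ge m^3K^3$, we have $\eta\le c/(mK^2)$. The bound on $c$ then implies (6), and substituting $\eta$ into (7) gives the rate. The bound on the potential follows from $\mathfrak P_{S,0}\ge f^*$, $\mathbf Q\mathbf x_{0,0}=0$ and $a\eta^2\le c^2/m^2$. ∎

### A.7 Proof of Proposition 4

Since $LK=50$ and $\lambda K\le a\le K$, the eight entries of (4) are at least

$$
\frac1{150\delta},\quad10^{-4},\quad\frac\delta{174},\quad\frac{\sqrt\delta}{245},\quad\frac{\delta^2}{36},\quad\frac{\delta^{3/2}}{43},\quad\frac\delta{30000},\quad\frac{\lambda\delta^2}{36},
$$

respectively. For $\delta\le1/600$, each is at least $\eta=\delta^2/50$.

Let $\mathbf v=(1,-1,0,0)^\top$, so that $\mathbf W\mathbf v=-\lambda\mathbf v$. At $\mathbf x=(u/L)\mathbf v$, the stacked gradient is $(1-u)\mathbf v$. All iterates therefore have the form $\mathbf x=(u/L)\mathbf v$ and $\mathbf y=\psi\mathbf v$, starting from $(u,\psi)=(0,1)$.

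Put $\gamma=\eta L=\delta^3$. By (2), the mixing step and each local step act respectively as

$$
(u,\psi)\mapsto\big(-\lambda u-\gamma\psi,\ (1+\lambda)u+(\gamma-\lambda)\psi\big),\qquad(u,\psi)\mapsto\big(u-\gamma\psi,\ (1+\gamma)\psi\big).
$$

With $q=(1+\gamma)^{K-1}$, one round thus multiplies $(u,\psi)^\top$ by

$$
M=\begin{pmatrix}1&1-q\\0&q\end{pmatrix}\begin{pmatrix}-\lambda&-\gamma\\1+\lambda&\gamma-\lambda\end{pmatrix}.
$$

We have $\det M=q(\lambda^2+\gamma)>0$ and $\operatorname{tr}M=1-q(1+2\lambda-\gamma)$. Bernoulli's inequality gives $q\ge1+\delta^2-\delta^3\ge1+0.9\delta^2$. The characteristic polynomial of $M$ at $-1$ therefore equals

$$
1+\operatorname{tr}M+\det M=2-2q\big(1-\tfrac{\delta^2}2-\delta^3\big)\le2-2(1+0.9\delta^2)(1-0.6\delta^2)<0.
$$

So $M$ has real eigenvalues $\mu_1<-1<\mu_2<0$.

Also, $u_{0,0}=0$ and $u_{1,0}=M_{12}=(q-1)(\lambda-\gamma)-\gamma\ge0.45\delta^2-\delta^3>0$. By the Cayley–Hamilton theorem,

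$$
u_{s,0}=M_{12}\,\frac{\mu_1^s-\mu_2^s}{\mu_1-\mu_2},
$$

which grows exponentially in absolute value. Hence $\mathcal E_S\ge u_{S-1,0}^2/(2SK)\to\infty$. Since $\mathfrak P_{S,0}\ge0$, the right side of (5) is bounded above uniformly in $S$. Thus (5) fails for all large $S$. ∎
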